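# A $(\log n)^{7/2}$ Threshold for Overfitting Normal Mixtures by Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** A penalty on the component variances makes the maximum likelihood estimator of a normal mixture consistent under any fixed upper bound $p$ on the number of components. We ask how fast this bound may grow before accuracy is lost. We consider the global maximizer under the penalty of Chen, Tan and Zhang (2008) with weight $n^{-\alpha}$, $0<\alpha\le1$. The true distribution is a fixed finite normal mixture on the line, and $p$ is at most a power of $\log n$. In this range there is a threshold at $p=(\log n)^{7/2}$, up to powers of $\log\log n$. Below it, the estimator of the mixing distribution is root-$n$ consistent and as efficient as when the order is known. Above it, the error is at least a negative power of $\log n$. The cause is that surplus components absorb the extreme observations, after which it pays to cut off the tail of the fitted density.

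*Key words and phrases:* Convergence rate, efficiency, lower bound, mixture of normal distributions, overfitting, penalized maximum likelihood.

## 1. Introduction

Normal mixtures are a standard model for heterogeneous populations, and the number of subpopulations is seldom known. Let $\phi_v$ be the centered normal density with variance $v$. A mixing distribution $G$ with weights $\pi_j$ on the points $(\theta_j,\sigma_j^2)$ has mixture density
$$f(x;G)=\sum_{j=1}^p\pi_j\phi_{\sigma_j^2}(x-\theta_j).$$
The log-likelihood of a sample $X_1,\dots,X_n$ is unbounded. The penalized maximum likelihood estimator (PMLE) $\hat G_n$ is any global maximizer of
$$pl_n(G)=\sum_{i=1}^n\log f(X_i;G)-a_n\sum_{j=1}^p\Big(\frac{S_x}{\sigma_j^2}+\log\sigma_j^2\Big),\tag{1.1}$$
where $S_x>0$ is a preliminary variance estimate. The means and variances are unrestricted, and weights may be zero.

Ciuperca, Ridolfi and Idier (2003) and Tanaka (2009) studied penalized estimators when the true order $p_0$ is known. Chen, Tan and Zhang (2008) proved consistency for every fixed $p\ge p_0$ in the distance
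$$H(G,G_0)=\iint|G(\theta,\sigma^2)-G_0(\theta,\sigma^2)|\,e^{-|\theta|-\sigma^2}\,d\theta\,d\sigma^2$$
between distribution functions. Their invariant penalty P0 is (1.1) with $a_n=1/n$.

Rates under overfitting have mostly been studied for fixed $p$; see Chen (1995) and Heinrich and Kahn (2018). For normal mixtures with unequal variances, Ho and Nguyen (2016) expressed rate bounds through a polynomial system, which Zhang and Zhang (2026) solved. Nguyen, Le, Rinaldo and Ho (2026) determined the effect of separation. These results restrict the parameter space. Root-$n$ rates can be recovered by penalizing the weights (Huang, Tang and Yao (2022)), and suitable priors empty the surplus components (Rousseau and Mengersen (2011)). None of these results says how generous the bound $p$ in (1.1) can be.

We study this question under three conditions.

- **A1.** The sample is drawn from $f_0=f(\cdot;G_0)$, where $G_0$ is fixed and has $p_0$ distinct atoms with positive weights and variances.
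- **A2.** $a_n=n^{-\alpha}$ with $0<\alpha\le1$, and $S_x$ converges in probability to a positive constant.
- **A3.** $p=p(n)$ is nonrandom, and $p_0\le p\le(\log n)^\gamma$ for some constant $\gamma$ and all large $n$.

When $p\le(\log n)^{7/2}(\log\log n)^{-5}$, we show that $H(\hat G_n,G_0)=O_p(n^{-1/2})$ and that the true components are estimated efficiently. When $p\ge(\log n)^{7/2}(\log\log n)^{7}$, we show that $(\log n)^{3/2}H(\hat G_n,G_0)\to\infty$ in probability. This lower bound holds at every $G_0$, including a single normal distribution.

The exponent can be explained informally. A surplus component earns about $(\alpha/2)\log n$ by becoming a narrow spike. Most of the $p$ best positions for a spike are chance clusters, but a fraction of about $(\log n)^{-3/2}$ are extreme order statistics. The remaining components therefore see a sample with about $p(\log n)^{-3/2}$ extremes removed, and can gain that amount by cutting off their tail. A sharp cut takes about $\log n$ components, which would have earned about $(\log n)^2$ as spikes. The two amounts balance at $p=(\log n)^{7/2}$.

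Section 2 contains the technical lemmas. Section 3 proves efficiency below the threshold, and Section 4 proves the lower bound. Section 5 discusses the scope of the results.

## 2. Technical Lemmas

We assume A1–A3 throughout and write
$$\ell=\log n,\quad R=e^{\sqrt\ell},\quad s=n^{-\alpha/2},\quad T=\log(1/s),\quad\bar p=\max(p,\lceil\ell^2\rceil),\quad w=\bar p\ell .$$
Thus $R$ exceeds every power of $\ell$ and is smaller than every positive power of $n$. Positive constants $c,C$ may change between occurrences and do not depend on $n$, which is taken large. "With high probability" means with probability tending to one. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

Let $v_*$ be the largest true variance, and let $\theta_*$ be the largest true mean among components with that variance. Elementary tail estimates give
$$(\log f_0)'(x)=-\frac{x}{v_*}+O(1),\qquad nP\{nf_0(X)\le\kappa\}\asymp\frac{\kappa}{\sqrt\ell}\quad(1\le\kappa\le\sqrt n).\tag{2.1}$$
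With high probability $\max|X_i|\le C_0\sqrt\ell$, where $C_0=2\sqrt{v_*}$. On this range $f_0\ge n^{-C}$.

As in Silverman (1982), we let the total weight be free. For nonnegative integrable functions put
$$L(f)=\sum_i\log\frac{f(X_i)}{f_0(X_i)}-n\int(f-f_0),\qquad h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2,\qquad\bar f=\frac{f+f_0}2 .$$
Let $q(\sigma)=a_n\{S_x/\sigma^2-1-\log(S_x/\sigma^2)\}\ge0$. Among the multiples of $f$, the one with integral one maximizes $L$. A component of weight zero can be placed where $q=0$. Hence the PMLE maximizes
$$L\Big(\sum_j\pi_jg_j\Big)-\sum_jq(\sigma_j),\qquad g_j=\phi_{\sigma_j^2}(\cdot-\theta_j),\tag{2.2}$$
over all choices of at most $p$ components with arbitrary positive weights. With high probability,
$$q(\sigma)\ge cs^2/\sigma^2-1\ \text{ for all }\sigma,\qquad q(\sigma)\le Cs^2/\sigma^2\ \text{ for }\sigma^2\le2v_*.\tag{2.3}$$

### 2.1 Bounds on the likelihood

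Let $\mathcal F_m$ consist of the functions $\sum_{j\le m}\pi_jg_j$ with $\pi_j\ge0$, $\sum\pi_j\le3$, $|\theta_j|\le\ell$ and $n^{-2}\le\sigma_j\le\ell$. A grid on the parameters shows that its bracketing entropy at size $u\le1$, in $L^1$ or in $h$, is at most $Cm\log(n/u)$.

**Lemma 1.** *With high probability, $L(f)\le Cm\ell-nh^2(f,f_0)/2$ for all $m\ge1$ and $f\in\mathcal F_m$.*

*Proof.* Take $L^1$ brackets of size $1/n$. If $f'$ is the upper end of the bracket of $f$, then $L(f)\le L(f')+1$ and $h^2(f,f_0)\le2h^2(f',f_0)+2/n$. Also $Ee^{L(f')/2}\le e^{-nh^2(f',f_0)/2}$. Apply Markov's inequality and sum over the brackets and over $m$. □

The next lemma turns Hellinger bounds into pointwise bounds.

**Lemma 2.** *Let $f,f'\in\bigcup_m\mathcal F_m$ and $0<\rho\le1$. If every component of both satisfies $\sigma_j+|x-\theta_j|\ge\rho$, then*
$$|\sqrt{f(x)}-\sqrt{f'(x)}|\le C\ell^2\rho^{-1/2}h(f,f')+n^{-9}.$$

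*Proof.* Put $d=\rho/\ell^2$ and $\zeta_j=|x-\theta_j|/\sigma_j$, so that $d/\sigma_j\le(1+\zeta_j)/\ell^2$. On the complex disc $|z-x|\le d$, the exponent of $g_j$ changes by at most $2(1+\zeta_j)^2/\ell^2$. If $\zeta_j\le\ell^{2/3}$, then $\operatorname{Re}g_j>0$ and $|g_j|\le n^2$ on the disc. Otherwise $g_j$ is negligible there.

Consequently $\psi=(f+n^{-20})^{1/2}-(f'+n^{-20})^{1/2}$ is analytic and bounded by $Cn$ on the disc. Its Taylor polynomial $Q$ of degree $O(\ell)$ is within $n^{-10}$ of it on $I=[x-d/2,x+d/2]$. Expansion in Legendre polynomials gives $|Q(x)|\le(1+\deg Q)d^{-1/2}\|Q\|_{L^2(I)}$. Since $\|\psi\|_{L^2(I)}\le h(f,f')$, the result follows. □

A *cell* is a set $\{\bar\theta\le\theta<\bar\theta+\bar\sigma,\ \bar\sigma\le\sigma<2\bar\sigma\}$, where $\bar\sigma$ is an integer power of 2 and $\bar\theta/\bar\sigma$ is an integer. Once the cells of the components are given, the factor $\ell$ in Lemma 1 can be reduced to $\log\ell$.

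We use the following fact: a linear combination of $k$ normal densities has at most $2k-2$ sign changes. This is Proposition 7 of Kalai, Moitra and Valiant (2010) for distinct variances, and ties follow by perturbation.

**Lemma 3.** *Fix $K\ge1$ and a list of $m\le2\bar p$ cells, with repetition allowed. Let $\mathcal F$ contain those $f\in\mathcal F_m$ whose $j$th component is in the $j$th cell for each $j$, and for which $nh^2(f,f_0)\le\ell^K$. For $z>0$, with probability at least $1-e^{-z}$,*
$$\sup_{f\in\mathcal F}L(\bar f)\le C(m\log\ell+z).$$

*Proof.* Apply Lemma 2 with $\rho(x)=\min\{1/\ell,\min_j\max(\bar\sigma_j,|x-\bar\theta_j|)\}$. On $W=[-\ell^2,\ell^2]$ it gives
$$|\sqrt f-\sqrt{f'}|\le F\,h(f,f')+n^{-9}\qquad(f,f'\in\mathcal F\cup\{f_0\})\tag{2.4}$$
for a function $F$ with $\int_WF^2\le\ell^C$. Outside $W$, the envelope of $\mathcal F_m$ has negligible integral.

Two members of $\mathcal F$ cross fewer than $4m$ times. The subgraphs of the functions $\sqrt f-\sqrt{f_0}$ therefore cannot pick out both alternating subsets of $4m+1$ points, so their VC index is at most $4m+1$. A class of index $k$ is covered by $(C/\varepsilon)^{2k}$ balls in $L^2$, of radius $\varepsilon$ times the norm of its envelope (van der Vaart and Wellner (1996), Theorem 2.6.7). By (2.4), our envelope has $L^2(W)$ norm at most $\ell^C/\sqrt n$, and a ball of radius $u\ge n^{-2}$ lies in a bracket of size $\ell^Cu$. The Hellinger bracketing entropy of $\mathcal F$ thus satisfies
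$$\mathcal H(u)\le Cm\log\{\ell^C/(u\sqrt n)\},\qquad u\le2\ell^{K/2}/\sqrt n .$$
For $u\le1/n$, this follows instead from the bound for $\mathcal F_m$.

The bracketing form of Bernstein's inequality (Massart (2007), Theorem 6.8) gives, with probability at least $1-e^{-z'}$,
$$\sup_{h(f,f_0)\le\delta}\{L(\bar f)-EL(\bar f)\}\le C\Big\{\sqrt n\int_0^\delta\mathcal H^{1/2}+\mathcal H(\delta)+\delta\sqrt{nz'}+z'\Big\}.$$
Its moment conditions hold because $Y=\frac12|\log(\bar f/\bar f')(X)|$ satisfies $EY^k/k!\le E(e^Y-1)^2\le h^2(f,f')$ for $k\ge2$.

Take $\delta=2^j/\sqrt n$ for the $O(\log\ell)$ relevant integers $j\ge0$, and take $z'=z+\log\ell$. The right side is then at most $C(\delta\sqrt{nb}+b)$, where $b=m\log\ell+z$. On the other hand,
$$EL(\bar f)\le-nh^2(\bar f,f_0)\le-nh^2(f,f_0)/16 .$$
For each $f$, use the smallest $\delta\ge h(f,f_0)$ and add the two bounds. □

### 2.2 Narrow components

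Call a component $g$ *narrow* if $|\theta|\le\ell$ and $n^{-2}/2\le\sigma\le1/R$. Its *window* is $J=[\theta-w\sigma,\theta+w\sigma]$, and we put $N=n\sigma f_0(\theta)$. By (2.1),
$$\Big|\frac d{dz}\log f_0(\theta+\sigma z)\Big|\le\frac{C\ell(1+|z|)}R .\tag{2.5}$$
In particular, $f_0$ is constant on $J$ up to a factor $1+O(\ell^C/R)$. Let $n(I)$ be the number of observations in $I$.

**Lemma 4.** *The following hold with high probability.*

1. *Every interval of probability $\mu/n$, with $\mu\le1/2$, contains at most $1+2\ell/\log(1/\mu)$ observations.*
2. *In every interval of probability at most $R^{1/3}/n$, at most $C\sqrt\ell$ observations share a subinterval of probability at most $R^{-2/3}/n$ with another observation.*
3. *For every narrow component with $N\ge\ell$, and every $\psi$ vanishing at infinity with $|\psi'(z)|\le e^{-z^2/10}$, the sum $\sum_i\psi\{(X_i-\theta)/\sigma\}$ is within $C\sqrt{N\ell}$ of its expectation.*

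*Proof.* 1. The chance that some $j+1$ observations lie in an interval of probability $n^{-1-2/j}$ is at most $1/n$. Sum over $j\le3\ell$, and take $j=\lceil2\ell/\log(1/\mu)\rceil$.

2. It suffices to consider $n$ fixed intervals of probability $2R^{1/3}/n$. If one contains $3k$ such observations, it contains $k$ disjoint close pairs. This has probability at most $(4R^{-1/3})^k$, which is below $n^{-2}$ for $k=\lceil7\sqrt\ell\rceil$.

3. As in Chen, Tan and Zhang (2008), apply Bernstein's inequality between the quantiles of orders $i/n$. This gives $|n(I)-nP(I)|\le C\{\sqrt{nP(I)\ell}+\ell\}$ for all intervals $I$. Integrate by parts, using the intervals with endpoints $\theta$ and $\theta+\sigma z$, and apply (2.5). □

For a narrow component put
$$\xi=g1_J/f_0,\qquad V=\operatorname{Var}\xi(X),\qquad Z=(nV)^{-1/2}\sum_i\{\xi(X_i)-E\xi\}.$$
Both $V$ and $\sup\xi$ are of order $n/N$. Suppose $N\ge\ell^4$. Part 3 of Lemma 4, applied to a multiple of $(g/f_0)^2$, gives $\sum\xi^2(X_i)=nV\{1+O(\ell^{-3/2})\}$. Taylor expansion then gives
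$$\sum_i\log\{1+\pi\xi(X_i)\}-n\pi=aZ-a^2/2+o(1),\qquad a=\pi\sqrt{nV}.\tag{2.6}$$
With high probability this is uniform over such components and over $0\le a\le K\sqrt\ell$, for any fixed $K$. The left side differs negligibly from $L(f_0+\pi g)$.

We also need Cramér's theorem in the form given by Feller (1943). Suppose independent centered summands have total variance one and are bounded by $\beta$. Then the tail of their sum at $u\ge1$ is asymptotic to the normal tail, uniformly as $\beta u^3\to0$. Here $\beta=O(N^{-1/2})$, so
$$P(Z\ge u)\asymp u^{-1}e^{-u^2/2}\qquad(N\ge\ell^4,\ 1\le u\le K\sqrt\ell).\tag{2.7}$$

The next two lemmas count the profitable positions for a narrow component, from below and from above. The counts parallel those for the Gaussian scale-space field of Siegmund and Worsley (1995). Put
$$t=T-\log\{\bar p(\log\ell)^3/\ell\},$$
so that $t\sim\alpha\ell/2$.

**Lemma 5.** *With high probability there are $2\bar p$ weighted components $\pi g$, called sites, with $s\le\sigma\le2s$ and means at least $3/\bar p$ apart, each of which satisfies*
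$$\sum_{X_i\in J}\log\Big\{1+\frac{\pi g(X_i)}{f(X_i)}\Big\}-n\pi-q(\sigma)\ge t$$
*for every positive $f$ with $\sqrt f\le\sqrt{f_0}+R/\sqrt n$ on its window.*

*Proof.* Choose $c$ so that $f_0\ge n^{-1/4}$ on $|x|\le c\sqrt\ell$, and cut this interval into $3\bar p$ equal blocks. In each block take a grid with $\theta$ in the middle third and $\sigma\in[s,2s]$, with mesh $s\log\ell/\sqrt\ell$ in both coordinates. It has of order $\ell^{3/2}/\{\bar ps(\log\ell)^2\}$ points, all with $N\ge n^{1/4}$. Let $u^2/2=t+C_1$. By (2.7), the expected number of grid points in the block with $Z\ge u$ is of order $\log\ell$.

If two windows are disjoint, the corresponding events are independent given the two counts, and each has conditional probability increasing in its own count. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so the events have nonpositive covariance.

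Each window meets at most $\ell^C$ others. For such a pair, the correlation of $Z$ and $Z'$ is
$$\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big\{-\frac{(\theta-\theta')^2}{2(\sigma^2+\sigma'^2)}\Big\}+O\Big(\frac{\ell^C}R\Big)\le1-\frac{c(\log\ell)^2}\ell .$$
Cramér's theorem gives $P(Z+Z'\ge2u)\le Ce^{-u^2/2-c(\log\ell)^2}$. The variance of the number of exceedances is therefore at most $1+o(1)$ times its mean. Each block has an exceedance with probability tending uniformly to one. By Markov's inequality, at least $2\bar p$ blocks have one with high probability.

Select one exceedance in each of these blocks. Put $\pi'=u/\sqrt{nV}$, $\eta=3R/\sqrt{nf_0(\theta)}$ and $\pi=(1+\eta)\pi'$. Then $f\le(1+\eta)f_0$ on $J$, and $n\pi'\eta\le CR\sqrt{\ell s}\to0$. By (2.6), the left side in the lemma is at least $u^2/2-q(\sigma)-o(1)$. By (2.3), this exceeds $t$ when $C_1$ is large. □

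**Lemma 6.** *Let $y\ge0$ be nonrandom and $O(\log\ell)$. With high probability, at most $e^y\ell(\log\ell)^3$ cells contain a component with $|\theta|\le C_0\sqrt\ell$ and $n^{-2}\le\sigma\le1/(2R)$ for which some $\pi$ satisfies*
$$1/2\le n\pi\le2n(J),\qquad L(f_0+\pi g)-q(\sigma)\ge T-y .$$

*Proof.* We first bound the weight. Consider such a component, put $k=n\pi$, and evaluate $N$ at the corner $(\bar\theta,\bar\sigma)$ of its cell. By (2.3),
$$L(f_0+\pi g)\ge\lambda:=T-y+cs^2/\bar\sigma^2-1 .$$
Lemma 1 gives $\lambda\le C\ell$, so we need only consider scales with $\lambda\asymp\ell$ and $\bar\sigma\ge cs/\sqrt\ell$. It also gives $nh^2(f_0+\pi g,f_0)\le C\ell$. Restricting this integral to $|x-\theta|\le\sigma$ yields $\min(k,k^2/N)\le C\ell$.

Put $D=\ell/\log(1/N)$ if $N\le w^{-3}$, and $D=\ell$ otherwise. Then $D\ge c$. In the first case $nP(J)\le N^{1/2}$, and part 1 of Lemma 4 applies. Hence
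$$k\le CD\quad(N\le\ell),\qquad k\le C\sqrt{N\ell}\quad(N>\ell).\tag{2.8}$$

We next reduce to a grid. With $z=(x-\bar\theta)/\bar\sigma$ and $\tau=(1,z,-z^2/2)^\top$, write
$$\pi g=\bar\sigma^{-1}e^{\omega^\top\tau},\qquad\omega\in\mathbb R\times[0,1]\times[1/4,1].$$
Let $\Gamma(\omega)=L(f_0+\pi g)$ and $r=\pi g/(f_0+\pi g)$. Then
$$\nabla^2\Gamma=\sum_i\{r(1-r)\tau\tau^\top\}(X_i)-n\int\pi g\,\tau\tau^\top .$$
We claim that its eigenvalues are at least $-CD$ wherever bounds of the form (2.8) hold. For $N\le\ell$, drop the first term. For $N>\ell$, the expectation is $-n\int\pi g\,r(2-r)\tau\tau^\top=O(k^2/N)$. By part 3 of Lemma 4, each entry is within $C(k/N)\sqrt{N\ell}$ of its expectation. Both quantities are $O(\ell)$, which proves the claim.

Take a product grid for $\omega$ with mesh of order $D^{-1/2}$. On each grid box $k$ varies by a bounded factor, and $\Gamma(\omega)+CD|\omega-\omega'|^2$ is convex for any fixed $\omega'$ in the box. Some vertex of the box containing our component therefore has $\Gamma\ge\lambda-C$.

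It remains to count the cells having such a vertex. If $N>\ell^5$, (2.6) forces $Z\ge\sqrt{2\lambda-C}$ at one of $O(\ell)$ grid values of $(\theta,\sigma)$. By (2.7), this has probability at most $C\sqrt\ell\,e^{-\lambda}$. There are $O(\sqrt\ell/\bar\sigma)$ cells at scale $\bar\sigma$, so these cells contribute at most $C\ell e^{-\lambda}/\bar\sigma$ to the expected count.

If $N\le\ell^5$, then $c\le k\le C\ell^3$, and there are $O(D^{3/2}\log\ell)$ relevant vertices. Since $Ee^{\Gamma(\omega)}\le1$, each has probability at most $Ce^{-\lambda}$. These cells have $|\bar\theta|\ge c\sqrt\ell$. By (2.1), only $O\{1/(\bar\sigma\sqrt\ell)\}$ of them have $\log N$ in a given unit interval. The sum of $D^{3/2}$ over the unit intervals is $O(\ell^{3/2}\log\ell)$. These cells contribute at most $C\ell(\log\ell)^2e^{-\lambda}/\bar\sigma$.

Finally, summing over dyadic scales,
$$\sum_{\bar\sigma}e^{-\lambda}/\bar\sigma\le Ce^y\sum_{\bar\sigma}(s/\bar\sigma)e^{-cs^2/\bar\sigma^2}\le Ce^y .$$
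Markov's inequality completes the proof. □

### 2.3 The number of components needed to cut off a tail

Our last two lemmas are deterministic. Together they show that this number is $\ell$, up to powers of $\log\ell$. The first develops the sign-matching argument of Kalai, Moitra and Valiant (2010). We prescribe additional double zeros so that the test polynomial ignores all components of small variance.

**Lemma 7.** *Fix $c_0>0$. If $f\in\mathcal F_m$, $m\le\ell(\log\ell)^{-3/2}$ and $h(f,f_0)\le n^{-1/3}$, then*
$$f(x)\ge(1-\ell^{-3})f_0(x)\qquad\text{for }c_0\sqrt\ell\le|x|\le C_0\sqrt\ell .$$

*Proof.* For a nonzero real polynomial $Q$, put $Q_v=\exp\{(v/2)\,d^2/dx^2\}Q$ for $v\in\mathbb R$. We recall a classical property that goes back to Sturm. The number of real zeros of $Q_v$, counted with multiplicity, is nonincreasing in $v$, and each multiple real zero lowers it by at least two immediately afterwards.

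To see this, suppose $Q_v$ has a zero of order $k$ at $x_0$. As $\varepsilon\downarrow0$, the polynomials $\varepsilon^{-k/2}Q_{v\pm\varepsilon}(x_0+\sqrt\varepsilon x)$ converge to a multiple of $\exp(\pm\frac12d^2/dx^2)x^k$. The limits are Hermite polynomials with simple zeros, all real for the minus sign and all on the imaginary axis for the plus sign. Hurwitz's theorem gives the property.

Let $r=(1-\beta)v_*$, where $\beta\in[\beta_0,2\beta_0]$ for a small constant $\beta_0$. We choose $r$ above every true variance other than $v_*$, and different from every variance in $f$. In $f_0$ and $f$, discard the components with variance below $r$ and subtract $r$ from the other variances. Call the results $u_0$ and $u_1$, and put $u=u_0-u_1$.

Let $x_1,\dots,x_k$ be the points where $u$ changes sign. Let $(\theta_j,v_j)$, $j\le d$, be the distinct discarded pairs of means and variances. Then $k+2d\le2M$, where $M=m+p_0$. Counting linear equations, there is a nonzero $Q$ of degree at most $k+2d$ with
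$$Q(x_i)=0\quad(i\le k),\qquad Q_{v_j-r}(\theta_j)=Q'_{v_j-r}(\theta_j)=0\quad(j\le d).$$
Since each $v_j-r<0$, the polynomial $Q=Q_0$ has at most $k$ real zeros with multiplicity. They are the $x_i$, and they are simple, so $Qu$ has constant sign. As $\int Q_{-r}(x)\phi_v(x-\theta)\,dx=Q_{v-r}(\theta)$, we obtain
$$\int|Q||u|=\Big|\int Q_{-r}\,(f_0-f)\Big|.\tag{2.9}$$

Normalize $Q$ by $\max_{[-\ell,\ell]}|Q|=1$. The coefficients of $Q$ are then at most $C^M$ in absolute value, and those of $Q_{-r}$ are at most $\ell^{CM}$. By the Cauchy–Schwarz inequality, $\int|x|^j|f-f_0|\le\ell^{CM}n^{-1/3}$ for $j\le2M$. Hence (2.9) is at most $\ell^{CM}n^{-1/3}$.

The Remez inequality states that $\sup_I|Q|\le(4|I|/|E|)^{\deg Q}\sup_E|Q|$ for a measurable subset $E$ of an interval $I$ (Borwein and Erdélyi (1995)). Thus $|Q|\ge(8\ell^5)^{-2M}$ on $[-\ell,\ell]$, outside a set $E$ of length at most $\ell^{-4}$. Since $M\log\ell=o(\ell)$,
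$$\int_{[-\ell,\ell]\setminus E}|u|\le n^{-1/4}.$$

Now let $x$ be in the stated range. The function $k_x(y)=u_0(y)\phi_r(x-y)/f_0(x)$ is a normal mixture of mass at most one, with variance $\beta r$ and means $\beta x+O(1)$. It is bounded by $C$ and has mass at most $n^{-c}$ outside $|y|\le2\beta C_0\sqrt\ell$. On this last interval $u_0\ge n^{-1/8}$, provided $\beta_0$ is small. The discarded part of $f_0$ is at most $n^{-c}f_0$ at $x$. Using $f\ge u_1*\phi_r$ and $u_+\le u_0$, we get
$$1-\frac{f(x)}{f_0(x)}\le n^{-c}+\int\frac{u_+}{u_0}k_x\le2n^{-c}+C\ell^{-4}+Cn^{-1/8}\le\ell^{-3}.\qquad\square$$

**Lemma 8.** *Fix $K$. Let $f_1$ be a finite normal mixture of mass at most one, with means in $[\theta_*-1,\theta_*+1]$ and variances in $[v_*/2,2v_*]$. For $0\le b\le C_0\sqrt\ell$, there is a mixture $f_2$ with at most $C\ell\log\ell$ components, all with variances in $[\ell^{-4}/2,v_*]$, such that*
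$$f_2\ge f_1-n^{-K}\ \text{ on }(-\infty,b-1/\ell],\qquad\int f_2\le\int_{-\infty}^{b+1/\ell}f_1+n^{-K}.$$

*Proof.* We may assume that $f_1$ has mass one. Put $v_j=2^{-j-1}v_*$, and let $j_*=O(\log\ell)$ be the first index with $v_j\le\ell^{-4}$. Represent $X\sim f_1$ as the end of a walk $Y_0,\dots,Y_{j_*},X$ with independent centered normal steps, such that $X-Y_j$ has variance $v_j$. Let $\tau$ be the first $j$ with $|Y_j-b|>C_1\sqrt{\ell v_j}$, or $j_*$ if there is none. Then $f_1(x)=E\phi_{v_\tau}(x-Y_\tau)$.

For large $C_1$, the part with $Y_\tau>b$ has density at most $n^{-K-1}$ on $x\le b-1/\ell$. Likewise, the part with $Y_\tau\le b$ has mass at most $n^{-K-1}$ beyond $b+1/\ell$. Delete the first part. Delete also the event $|Y_\tau-b|>C_2\sqrt{\ell v_\tau}$. For large $C_2$ it has probability at most $n^{-K-1}$, because it requires an exceptionally large initial value or step.

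For each $j$, the remaining means lie in an interval of length $C_2\sqrt{\ell v_j}$. We discretize them by moment matching, as in Ghosal and van der Vaart (2001). Carathéodory's theorem gives a positive measure on that interval with at most $k+1$ atoms and the same moments of orders $0,\dots,k$. Since $|\phi_v^{(k)}|\le\sqrt{k!}\,v^{-(k+1)/2}$, the density changes by at most $Cv_j^{-1/2}(eC_2^2\ell/k)^{k/2}$. This is below $n^{-K-1}$ when $k$ is a large multiple of $\ell$. □

## 3. Efficiency of the PMLE Below the Threshold

We work on the events of Section 2. All statements hold with high probability, simultaneously for all global maximizers. Sections 3.1 and 3.2 use only A1–A3.

### 3.1 The body and the spikes

A maximizer exists, since the means may be restricted to the sample range and (1.1) tends to $-\infty$ when a variance tends to $0$ or $\infty$. Write $\hat f=\sum\pi_jg_j$ for the fitted density, omitting zero weights, and put $r_{ij}=\pi_jg_j(X_i)/\hat f(X_i)$. The stationarity equations are
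$$n\pi_j=\sum_ir_{ij},\qquad\theta_j=\frac{\sum_ir_{ij}X_i}{n\pi_j},\qquad\sigma_j^2=\frac{2a_nS_x+\sum_ir_{ij}(X_i-\theta_j)^2}{2a_n+n\pi_j}.$$
They show that $\hat f\in\mathcal F_p$ and $|\theta_j|\le C_0\sqrt\ell$. Comparison with $G_0$ gives $L(\hat f)\ge-1$. By Lemma 1,
$$nh^2(\hat f,f_0)\le Cp\ell .\tag{3.1}$$
Lemma 1 also gives $L(\hat f+f_0/n)-L(\hat f)\le Cp\ell$, whence $\hat f(X_i)\ge e^{-Cw}$ for all $i$. It follows that $r_{ij}$ is negligible when $|X_i-\theta_j|>w\sigma_j$.

For a set $A$ of fitted components, define
$$\rho_A(x)=\min\{1/\ell,\ \min_{j\in A}(\sigma_j+|x-\theta_j|)\}.$$
Start with $A$ empty. Add components one at a time, as long as some $k\notin A$ satisfies $\sigma_k\ge\rho_A(\theta_k)/R$. Call the final set $A$ the *body*, and put $m=|A|$. The remaining set $B$ consists of the *spikes*. Write $\hat f=f_A+f_B$.

For $k\in B$, put $\rho_k=\rho_A(\theta_k)$. Then $R\sigma_k<\rho_k\le1/\ell$, so every spike is narrow. On its window $J_k$, Lemma 2 gives
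$$|\sqrt{f_A}-\sqrt{f_0}|\le C\ell^2\rho_k^{-1/2}h(f_A,f_0)+n^{-9}.\tag{3.2}$$
The windows therefore contribute at most $\ell^CR^{-1}h^2(f_A,f_0)+n^{-17}$ to $h^2(f_A,f_0)$. Off the windows, $f_B$ has negligible mass. By (3.1),
$$nh^2(f_A,f_0)\le Cp\ell .\tag{3.3}$$
Finite normal mixtures are identifiable (Teicher (1963)), so $f_0$ is not a weak limit of mixtures with fewer than $p_0$ components. Hence $m\ge p_0$.

With $\delta=h(\hat f,f_A)\le\ell^C/\sqrt n$, we have
$$\pi_k/2\le\int_{J_k}(\hat f-f_A)\le\delta^2+2\delta\Big(\int_{J_k}f_A\Big)^{1/2}.$$
Since $\int_{J_k}f_A\le2\int_{J_k}f_0+2h^2(f_A,f_0)$, this gives
$$n\pi_k\le\ell^C\{1+\sqrt{n\sigma_kf_0(\theta_k)}\},\qquad\sum_{k\in B}\pi_k\le\frac{\ell^C}{\sqrt{nR}}.\tag{3.4}$$

Call a spike *regular* if $n\rho_kf_0(\theta_k)\ge R^{1/4}$. For a regular spike, (3.2)–(3.4) show that $\epsilon_k=\ell^C\{n\rho_kf_0(\theta_k)\}^{-1/2}$ satisfies
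$$f_A\ge(1-\epsilon_k)f_0\ \text{ on }J_k,\qquad\epsilon_k(1+n\pi_k)\le R^{-1/9}.\tag{3.5}$$

Let $U$ index the observations in the windows of irregular spikes. Let $U_2\subset U$ index those lying in such a window together with another observation. We claim that
$$|U_2|\le Cm\sqrt\ell .\tag{3.6}$$
An irregular window has probability at most $R^{-2/3}/n$. If $\rho_k=1/\ell$, it lies in one of the two half-lines where $nf_0\le2\ell R^{1/4}$. Otherwise it lies in $[\theta_j-2\rho_k,\theta_j+2\rho_k]$ for some $j\in A$. By (2.1), each of these intervals has probability at most $R^{1/3}/n$. Taking the largest for each $j$, we cover the irregular windows by $m+2$ intervals. Part 2 of Lemma 4 proves (3.6).

Finally, at least $\bar p$ sites from Lemma 5 have means at distance at least $1/\bar p$ from every fitted mean. Call them *free*. On their windows, $\hat f$ satisfies the condition of Lemma 5, by Lemma 2 and (3.1). So does $f_0+f_B$, because $f_B$ is negligible there.

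### 3.2 The size of the body

Put $\epsilon(x)=\{1-f_A(x)/f_0(x)\}_+$. For a sufficiently large constant $C_3$, define
$$\kappa=C_3\bar p(\log\ell)^3/\ell,\qquad U_0=\{i:nf_0(X_i)\le\kappa\}.$$
By (2.1) and Chebyshev's inequality, $|U_0|\le C\bar p(\log\ell)^3\ell^{-3/2}$.

**Theorem 1.** *Under A1–A3, with high probability,*
$$(m-p_0)t\le Cm\sqrt\ell+2\sum_{i\in U_0}\epsilon(X_i).\tag{3.7}$$
*Moreover, $m\le C+C\bar p(\log\ell)^3\ell^{-5/2}$ and $|U|=o(\bar p)$.*

*Proof.* Put $U_1=U\setminus(U_0\cup U_2)$ and $d=|U_1|$. We construct a competitor in three steps.

*Step 1. Replace $f_A$ by $f_0$.* When a component $k$ enters the body, either $\sigma_k\ge1/(\ell R)$, or $\sigma_j+|\theta_k-\theta_j|\le R\sigma_k$ for an earlier $j$. Given the cells of the earlier components, this leaves at most $\ell^CR\le R^2$ possible cells. There are thus at most $R^{2m}$ possible lists. Apply Lemma 3 with $z=3m\sqrt\ell$, and sum over the lists and over $m$. In view of (3.3), this gives $L(\bar f_A)\le Cm\sqrt\ell$.

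Put $r_i=f_B(X_i)/\{f_0(X_i)+f_B(X_i)\}$. For $x\ge-1$ and $0\le r\le1$,
$$\log\{1+(1-r)x/2\}\le\log(1+x/2)+r\max(-x,0).$$
Together with the concavity of $L$, this yields
$$
\begin{aligned}
L(f_A+f_B)-L(f_0+f_B)&\le2\{L(\bar f_A+f_B)-L(f_0+f_B)\}\\
&\le2L(\bar f_A)+2\sum_ir_i\epsilon(X_i).
\end{aligned}
$$
If $\epsilon(X_i)>0$, then $r_i\le\sum_{k\in B}r_{ik}$. By (3.5) and $\sum_ir_{ik}=n\pi_k$, the indices outside $U$ contribute $o(1)$. The penalty of $G_0$ is also $o(1)$. Using (3.6), we see that this step lowers (2.2) by at most
$$Cm\sqrt\ell+2d+2\sum_{i\in U_0}\epsilon(X_i).$$

*Step 2. Delete $d$ spikes.* For each $i\in U_1$, choose a spike whose window contains $X_i$ and no other observation. Delete these spikes in turn. The remaining function is always at least $f_0$, so each deletion costs at most
$$\log\Big(1+\frac{n\pi}{\sigma\kappa}\Big)-n\pi-q(\sigma)+o(1).$$
We have $1+n\pi/(\sigma\kappa)\le(1+n\pi)(1+s/\sigma)\{1+1/(s\kappa)\}$. By (2.3), the cost is at most $T-\log\kappa+C$. This is at most $t-3$ when $C_3$ is large.

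*Step 3. Add $m-p_0+d$ free sites.* Their windows are disjoint, so (2.2) increases by at least $(m-p_0+d)t$.

The competitor has at most $p$ components and cannot beat the PMLE. This gives (3.7) with $d$ added to its left side. The remaining claims follow from $t\asymp\ell$, $\epsilon\le1$ and $|U|\le|U_0|+d+|U_2|$. □

### 3.3 Efficiency

**Theorem 2.** *Assume A1–A3 and $p\le(\log n)^{7/2}(\log\log n)^{-5}$ for large $n$. After relabeling, the weights, means and variances of $p_0$ components of $\hat G_n$ differ by $o_p(n^{-1/2})$ from those of the PMLE computed with $p=p_0$. The other components have total weight $o_p(n^{-1/2})$. Moreover,*
$$H(\hat G_n,G_0)=O_p(n^{-1/2}).$$

*Proof.* Theorem 1 gives $m\le C\ell(\log\ell)^{-2}$, so Lemma 7 applies to $f_A$. For $i\in U_0$ we have $|X_i|\ge c\sqrt\ell$, and hence $\epsilon(X_i)\le\ell^{-3}$. Since $|U_0|\le\ell^2$, (3.7) becomes $(m-p_0)t\le Cm\sqrt\ell$. This forces $m=p_0$. The claim about the other components is (3.4).

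Let $\vartheta\in\mathbb R^{3p_0}$ collect the weights, means and variances of an unnormalized mixture $f_\vartheta$, and write $f_A=f_{\hat\vartheta}$. By (3.3) and identifiability, $\hat\vartheta\to\vartheta_0$ after relabeling. The coordinates of the derivative $\dot f$ at $\vartheta_0$ are linearly independent. Hence $\mathcal I=\int\dot f\dot f^\top/f_0$ is positive definite, and $|\hat\vartheta-\vartheta_0|\le Ch(f_A,f_0)\le\ell^C/\sqrt n$.

On this ball, the first three derivatives of $f_\vartheta/f_0$ are at most $\ell^C$ on the sample range. With $\delta=\sqrt n(\vartheta-\vartheta_0)$, Taylor expansion gives, uniformly on the ball,
$$L(f_\vartheta)=\delta^\top W_n-\tfrac12\delta^\top\mathcal I\delta+o_p(1),\qquad W_n=n^{-1/2}\sum_i\Big\{\frac{\dot f}{f_0}(X_i)-\int\dot f\Big\}.$$
Also $f_A(X_i)\le2f_0(X_i)$, so $\sum_ir_i\le2n\sum_{k\in B}\pi_k$. By (3.4),
$$|L(f_\vartheta+f_B)-L(f_0+f_B)-L(f_\vartheta)|\le2\max_i\Big|\frac{f_\vartheta}{f_0}(X_i)-1\Big|\sum_ir_i\le\frac{\ell^C}{\sqrt R}.$$
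The penalty is $o(1)$ on the ball. Thus $\hat\vartheta$ maximizes the quadratic function to within $o_p(1)$, and
$$\sqrt n(\hat\vartheta-\vartheta_0)=\mathcal I^{-1}W_n+o_p(1).$$
The leading term does not depend on $p$, and the argument includes $p=p_0$. This proves the equivalence. The bound on $H$ follows from $W_n=O_p(1)$ and (3.4). □

## 4. Loss of the Root-$n$ Rate Above the Threshold

We now show that, for larger $p$, the PMLE leaves a neighborhood of a true atom almost empty.

**Theorem 3.** *Assume A1–A3 and $p\ge(\log n)^{7/2}(\log\log n)^7$ for large $n$. For every fixed $K>0$,*
$$\hat G_n\Big\{|\theta-\theta_*|\le\frac K{\sqrt{\log n}},\ |\sigma^2-v_*|\le\frac K{\log n}\Big\}\to0\quad\text{in probability}.\tag{4.1}$$
*Consequently, $(\log n)^{3/2}H(\hat G_n,G_0)\to\infty$ in probability.*

*Proof.* Here $\bar p=p$. We argue with high probability in three steps.

*Step 1. The regular spikes occupy at least $cp$ cells.* All $p$ weights are positive, since otherwise a free site could be added. Define
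$$\Delta_k=L(\hat f)-L(\hat f-\pi_kg_k)=-\sum_i\log(1-r_{ik})-n\pi_k .$$
Any component could be exchanged for a free site, so $\Delta_k\ge t$. If $n\pi_k<1/2$, the last display would give $\Delta_k<1$. Hence $n\pi_k\ge1/2$ for all $k$. The sum of $n\pi_k$ over irregular spikes is at most $|U|+o(1)$. By Theorem 1, at least $p/2$ components are therefore regular spikes.

For a set $B'$ of regular spikes, let $f_{B'}$ be their weighted sum, and put $f_{B'}^+=\sum_{k\in B'}\pi_kg_k/(1-\epsilon_k)$. Then
$$\sum_{k\in B'}\Delta_k\le L(\hat f)-L(\hat f-f_{B'})\le L(f_0+f_{B'}^+)+o(1).\tag{4.2}$$
The first inequality follows from $1-\sum_kr_{ik}\le\prod_k(1-r_{ik})$. For the second, use $\hat f-f_{B'}\ge f_A\ge(1-\epsilon_k)f_0$ on $J_k$. Terms outside their windows are negligible, and (3.5) gives $n\int(f_{B'}^+-f_{B'})=o(1)$.

Apply Lemma 3, with $z$ a large multiple of $\ell$, to every list formed by the cells of $G_0$ and up to $p$ copies of one further cell. There are at most $n^C$ relevant lists. If $B'$ is nonempty and lies in a single cell, Lemma 1 and (4.2) verify the Hellinger condition for $f_0+f_{B'}^+$. Since $L(f)\le2L(\bar f)$, we get
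$$|B'|\,t\le C(|B'|\log\ell+\ell).$$
Thus $|B'|\le C$, which completes this step.

*Step 2. The fitted density is large at the extremes.* Put $k_0=\ell^2(\log\ell)^2$, and define $b$ by $nP(X>b)=k_0$. Let $U_*=\{i:X_i>b-1/\ell\}$. By (2.1),
$$|U_*|\le2k_0,\qquad nP(X>b+1/\ell)\ge k_0/2,\qquad nf_0(X_i)\le Ck_0\sqrt\ell\quad(i\in U_*).$$
We claim that
$$\hat f(X_i)\ge f_0(X_i)\log\ell\qquad\text{for all }i\in U_*.\tag{4.3}$$

Suppose this fails at $X_i$. After deleting any one component, add a component with weight $1/n$, mean $X_i$ and scale $s$. The addition raises (2.2) by at least $T-y+1$, where $e^y=C\ell^{5/2}(\log\ell)^3$. Optimality then gives
$$\Delta_k-q(\sigma_k)\ge T-y+1\qquad\text{for every }k.$$
By (4.2) and $1/2\le n\pi_k\le n(J_k)+o(1)$, every regular spike meets the conditions of Lemma 6 with $\pi=\pi_k/(1-\epsilon_k)$. The regular spikes thus occupy at most $C\ell^{7/2}(\log\ell)^6=o(p)$ cells. This contradicts Step 1 and proves (4.3).

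*Step 3. Cutting off the tail improves the fit.* Fix $\delta>0$, and suppose the mass in (4.1) is at least $\delta$. Let $f_1$ be the corresponding part of $\hat f$. On $|x|\le C_0\sqrt\ell$, each of its component densities is within a constant factor of $\phi_{v_*}(x-\theta_*)$. Hence $f_1\ge n^{-C}$ on this range, and
$$c\delta f_0\le f_1\le Cf_0\qquad\text{on }[0,C_0\sqrt\ell].$$
Take $f_2$ from Lemma 8, with a sufficiently large exponent of accuracy. It has $M\le C\ell\log\ell$ components.

To make room for them, delete $M$ regular spikes. By (4.2) and Lemma 1, this costs at most $C\ell^2\log\ell$. On a regular window $nf_0\ge R^{1/4}$, so these windows contain no observation indexed by $U_*$. After the deletion, (4.3) therefore still holds with an extra factor $1/2$.

Now replace $f_1$ by $f_2$. The observations outside $U_*$ lose $o(1)$ in total. Each observation in $U_*$ loses at most $C/\log\ell$. By (2.3), the added penalty is at most $CMs^2\ell^4=o(1)$. Meanwhile, the term $-n\int f$ in $L$ increases by at least
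$$n\int_{b+1/\ell}^\infty f_1-o(1)\ge c\delta k_0 .$$
The resulting mixture has at most $p$ components, and (2.2) has increased by at least
$$c\delta k_0-Ck_0/\log\ell-C\ell^2\log\ell-o(1)>0 .$$
This contradicts optimality and proves (4.1).

For the last claim, let $\pi_*$ be the true weight at $(\theta_*,v_*)$. Take $0<x\le K/\sqrt\ell$ and $0<v\le K/\ell$. The rectangle with corners $(\theta_*\pm x,v_*\pm v)$ has mass at least $\pi_*$ under $G_0$, and at most $\pi_*/2$ under $\hat G_n$. The values of $|\hat G_n-G_0|$ at its four corners therefore sum to at least $\pi_*/2$. Integrating over $x$ and $v$ gives $H(\hat G_n,G_0)\ge cK^2\ell^{-3/2}$, with $c$ independent of $K$. Since $K$ is arbitrary, the proof is complete. □

## 5. Concluding Remarks

Under A1 and A2, with $p=\lfloor(\log n)^\gamma\rfloor$, the PMLE is efficient for $0<\gamma<7/2$ and has no polynomial rate for $\gamma>7/2$. The exponent depends neither on $G_0$ nor on $\alpha$. By (3.1), the squared Hellinger error is $O_p(p\log n/n)$ on both sides of the threshold. An accurate fitted density therefore gives no assurance about the fitted components.

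The results are asymptotic, pointwise in $G_0$, and concern the global maximizer. They do not conflict with minimax lower bounds, in which the true distribution varies with $n$. Nor do they describe the local maxima found by the EM algorithm in the simulations of Chen, Tan and Zhang (2008).

Theorem 3 bounds the rate and does not assert inconsistency. Whether the PMLE remains consistent above the threshold is open. We have also not treated penalties with $a_n$ bounded away from zero, or orders $p$ growing faster than every power of $\log n$.
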